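\documentclass[onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}

\title{Uniform Cooperative Regulation of Coupled Linear Agents with Communication Constraints: An Exact Joint Connectivity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear agents that may be coupled through their dynamics, measurements and regulated errors. The agents know the model and share a clock, but their packets travel over directed, time-varying links with unknown delays and losses. The objective is to reach a prescribed invariant subspace, uniformly in the initial time, with inputs that vanish on that subspace. It covers cooperative output regulation, synchronization and decentralized stabilization. We show that it can be achieved if and only if, for some window length, the links that deliver during every window satisfy an explicit subspace condition. The condition is necessary even for nonlinear controllers that know the communication process in advance. If the error dynamics have no exponentially unstable mode, a single linear controller, independent of the network, succeeds whenever the condition holds. If the window length is also known, a periodic controller with finite memory converges exponentially. Counterexamples show that neither the spectral restriction nor, for linear periodic controllers with finite memory, the knowledge of the window length can be removed in general.
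\end{abstract}

\section{Introduction}

Tracking, disturbance rejection and synchronization in networks of dynamic agents can all be posed as cooperative output regulation problems \cite{SH1,WSA}. A basic question is how much the communication network must deliver for such a problem to be solvable. For consensus the answer is classical: the links that are active in each time window of some fixed length must contain a spanning tree \cite{Moreau,CFN}. This paper gives the corresponding answer for general linear agents, including agents that are physically coupled.

The systems we have in mind are of the form
\begin{equation}\label{eq:agents}
\begin{aligned}
\dot x&=A^0x+\sum_{i\in\N}B_i^0\bar u_i+E\upsilon, &\qquad \bar y_i&=C_i^0x+F_i\upsilon,\\
e&=C_ex+\sum_{i\in\N}D_i\bar u_i+F_e\upsilon, &\qquad \dot\upsilon&=S\upsilon,
\end{aligned}
\end{equation}
where $\N=\{1,\dots,n\}$. Agent $i$ applies $\bar u_i$ and measures $\bar y_i$, the signal $\upsilon$ collects references and disturbances, and $e$ is the regulated error. No block structure is imposed on the matrices.

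For decoupled agents, jointly connected networks are treated in \cite{SH2,SS,WSA}. Abdessameud and Tayebi \cite{AT} solved the regulation problem with intermittent, delayed and lossy communication and arbitrary bounded blackouts. They assumed a fixed graph, leaders that can reconstruct $\upsilon$, and eigenvalues of $S$ on the imaginary axis. Recent results on switching networks concern distributed observers \cite{Mitra,KLS} and leader-following consensus of unstable agents \cite{CLH}. In these problems each agent is responsible for its own error.

Coupling changes the problem. A mode may be measured by one agent and be correctable by several others, and each correction changes what the remaining agents measure. Who should act then depends on which links are working. Over one-way lossy links, the agents cannot in general agree on this.

The theory of coupled systems has mostly avoided this difficulty by fixing the information structure. Without communication, the obstacle to time-invariant control is the set of fixed modes \cite{WD}. Time-varying controllers can signal through the plant \cite{KHY,AM}, and only the quotient fixed modes remain \cite{GA}; see \cite{LA} for a fixed communication pattern. Data-rate conditions that count the channels provided by the plant are given in \cite[Ch.~9]{MS}. Distributed stabilizers on fixed graphs, allowing transmission delays in discrete time, are constructed in \cite{LWFM}; see also \cite{ZYCP}. We know of no necessary and sufficient condition for coupled systems on an unknown time-varying network that need not be jointly strongly connected.

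The main contribution of this paper is such a condition. We require convergence to a given invariant subspace, uniformly in the initial time, by a controller that does not act on a system already in that subspace. The agents know the model and share a clock. Theorem~\ref{th:main} shows that this is possible exactly when the graph of every window of some fixed length satisfies the inclusion \eqref{eq:adm} below. It also shows that, if the error dynamics have no exponentially unstable mode, \emph{one linear controller succeeds under every communication process under which any controller succeeds}. Theorem~\ref{th:unstable} admits exponentially unstable modes when the windows are short, or when all window graphs have the same reachability relation. The latter case contains the setting of \cite{AT}. Theorems~\ref{th:spec} and~\ref{th:mem} show that the spectral restriction cannot be dropped, and that linear periodic controllers with finite memory must in general know the window length.

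Signaling through the plant and the cancellation of modes component by component go back to \cite{KHY,AM,GA}. We add two steps. The first merges the solutions for all admissible graphs into one algebraic identity whose coefficients can be evaluated along paths. The second evaluates this identity for many past windows and averages the results. Only a bounded number of windows can be misjudged, so exact agreement is not needed. The average plays a role similar to that of the random threshold in randomized coordinated attack \cite{VL}.

\section{Problem Formulation}

\subsection{Model Description}

We work with the multi-channel system
\begin{equation}\label{eq:plant}
\dot z=Az+\sum_{i\in\N}B_iu_i,\qquad y_i=C_iz,\qquad z\in Z=\mathbb{R}^N,
\end{equation}
and a target subspace $M\subseteq Z$ with $AM\subseteq M$. Some of the $B_i$ and $C_i$ may be zero.

To write \eqref{eq:agents} in this form, take a solution of the regulator equations
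\[
\Pi S=A^0\Pi+\sum_iB_i^0\Gamma_i+E,\qquad 0=C_e\Pi+\sum_iD_i\Gamma_i+F_e .
\]
Give agent $i$ the internal model $\dot\xi_i=S\xi_i+\eta_i$ and let $\bar u_i=\Gamma_i\xi_i+\omega_i$. Set
\begin{equation}\label{eq:embed}
\begin{gathered}
z=(x,\upsilon,\xi_1,\dots,\xi_n),\qquad u_i=(\omega_i,\eta_i),\qquad y_i=(\bar y_i,\xi_i),\\
M=\{x=\Pi\upsilon,\ \xi_1=\dots=\xi_n=\upsilon\}.
\end{gathered}
\end{equation}
Then $M$ is invariant and $e=C_e(x-\Pi\upsilon)+\sum_iD_i(\Gamma_i(\xi_i-\upsilon)+\omega_i)$. Hence $e\to0$ whenever $\dist(z,M)\to0$ and $u\to0$.

As in \cite{AT}, packets are sent at multiples of a common sampling period $t_s$ and are stamped with their sender and sending time. A packet is a finite list of labels and real numbers. A \emph{communication process} $\Pc$ specifies, for each ordered pair $(j,i)$ of distinct agents and each sampling instant, whether the packet of $j$ reaches $i$ and, if so, when. Let $G[a,b)$ be the directed graph on $\N$ that contains the edge $(j,i)$ if some packet from $j$ to $i$ is both sent and received during $[a,b)$.

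A \emph{controller} is started at a time $t_0\ge0$. The input $u_i(t)$, and any packet that agent $i$ sends at time $t$, are functions of $t_0$, of $t$, of $y_i$ on $[t_0,t]$, and of the packets sent from $t_0$ on that reached $i$ before $t$. These functions are arbitrary, subject only to well-posedness. By this we mean that the closed loop has a solution and that, for each $U\subseteq\N$, the loop formed by the plant and the agents of $U$ alone has at most one solution on any interval $[t_0,t_1)$.

A controller is \emph{linear} if its labels do not depend on the measurements, and its inputs and transmitted numbers are linear in the measurements and the received numbers. It is \emph{periodic with finite memory} if there is $\mu>0$ such that, for $t\ge t_0+\mu$, each agent's outputs depend only on its data from $[t-\mu,t]$, by a rule that is independent of $t_0$ and invariant under a time shift by some positive multiple of $t_s$.

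\subsection{Problem Statement and Assumptions}

A controller \emph{solves the regulation problem under $\Pc$} if it has the following two properties.
\begin{itemize}
\item[(P1)] If $z(t_0)\in M$, then $u(t)=0$ for all $t\ge t_0$.
\item[(P2)] For every $z_0\in Z$, the solutions with $z(t_0)=z_0$ satisfy
\[
\lim_{\tau\to\infty}\ \sup_{t_0\ge0}\ \big(\dist(z(t_0+\tau),M)+|u(t_0+\tau)|\big)=0 .
\]
\end{itemize}
For $M=\{0\}$, (P1) says that the origin is an equilibrium. In synchronization it excludes the trivial solution in which every agent steers itself to the origin.

Let $Z_-$ be the stable subspace of $A$, and put
\[
W=M+Z_-,\qquad d(z)=\dist(z,W).
\]
Thus $W$ is the set of states that approach $M$ without control. The map $\bar A$ induced by $A$ on $Z/W$ has its eigenvalues in the closed right half plane. Let $\alpha\ge0$ be their largest real part, with $\alpha=0$ if $W=Z$.

\begin{assumption}\label{as:spec}
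The map induced by $A$ on $Z/M$ has no eigenvalue with positive real part; that is, $\alpha=0$.
\end{assumption}

For \eqref{eq:embed}, this says that $A^0$ and $S$ have no eigenvalue with positive real part. Jordan blocks on the imaginary axis are allowed.

Let $R_i$ be the reachable subspace of $(A,B_i)$ and $N_j$ the unobservable subspace of $(C_j,A)$. A pair $(i,j)$ with $i\ne j$ is a \emph{physical edge} if $R_i\not\subseteq N_j$, that is, if $u_i$ affects $y_j$. For a graph $G$, let $J_k(G)$ consist of $k$ and all agents with a directed path to $k$ in $G$. The tuple $(J_1(G),\dots,J_n(G))$ is the \emph{type} of $G$. For $J\subseteq\N$, put
\[
V_J=W+\bigcap_{j\in J}N_j .
\]
A set $U\subseteq\N$ is \emph{closed} in $G$ if no edge of $G$ and no physical edge enters $U$ from outside. We call $G$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\bigcap_{k\in U}V_{J_k(G)}\ \subseteq\ W+\sum_{i\notin U}R_i\qquad\text{for every closed set }U,
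\end{equation}
where an empty intersection equals $Z$. In words, an error that no member of $U$ can detect, even with all the measurements that can be sent to it, must be correctable from outside $U$.

The reverse of inclusion \eqref{eq:adm} always holds for closed $U$. Indeed, $J_k(G)\subseteq U$ for $k\in U$, and $R_i\subseteq N_j$ for $i\notin U$, $j\in U$. Adding edges preserves admissibility, because it removes closed sets and shrinks the left side.

\begin{assumption}\label{as:comm}
There is a window length $h>0$, a multiple of $t_s$, such that $G[a,a+h)$ is admissible for every $a\ge0$.
\end{assumption}

If Assumption~\ref{as:comm} holds for $h$, it holds for every larger window length. It does not require the window graphs to be connected or to have an edge in common.

\section{Distributed Regulation Algorithm}

The algorithm rests on two lemmas, proved in the Appendix. The first lists classical operations on the plant; compare \cite{KHY}.

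\begin{lemma}\label{lem:ops}
Let $\Delta$ be a bounded time interval of positive length.
\begin{itemize}
\item[i)] If $u=0$ on $\Delta$, agent $j$ can compute $fz(t)$, $t\in\Delta$, linearly from $y_j$, for every row vector $f$ that vanishes on $N_j$.
\item[ii)] For $r\in R_i$, agent $i$ has a bounded input on $\Delta$, linear in $r$, that adds $r$ to the state at the end of $\Delta$.
\item[iii)] For each physical edge $(i,j)$ there are a bounded input $u^{ij}$ on $\Delta$ and a linear functional of $y_j|_\Delta$ with the following property. If $u_i=\theta u^{ij}$ and the other inputs are zero, the functional returns $\theta$ for every initial state, and the final state is that of the free motion.
\end{itemize}
\end{lemma}

A \emph{route} is a sequence $(i_0,J^0),\dots,(i_\ell,J^\ell)$ with $i_a\in J^a\subseteq\N$, together with agents $j_a\in J^a$, $1\le a\le\ell$, such that either $j_a=i_{a-1}$ or $(i_{a-1},j_a)$ is a physical edge. The route is \emph{open} in $G$ if $J^a\subseteq J_{i_a}(G)$ for all $a$. A number can travel along an open route: it goes from $i_{a-1}$ to $j_a$ through the plant, and from $j_a$ to $i_a$ in packets.

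A \emph{term} $p$ consists of a route, with last index $\ell_p$, a row vector $f_p$ that vanishes on $V_{J^0}$, and a vector $r_p\in R_{i_{\ell_p}}$. Let $\chi_p(G)=1$ if the route of $p$ is open in $G$, and $\chi_p(G)=0$ otherwise.

\begin{lemma}\label{lem:identity}
There is a finite family of terms such that, for every admissible graph $G$,
\begin{equation}\label{eq:identity}
\Big(I-\sum_p\chi_p(G)\,r_pf_p\Big)Z\subseteq W .
\end{equation}
\end{lemma}

Fix such a family, which we may take nonempty. Let $\beta$ be the number of types, and define
\[
\rho=1+\sum_p|r_p||f_p|,\quad L=n\big(1+\max_p\ell_p\big),\quad T=\lceil2\beta L\rho\rceil,\quad D=T+L+2,\quad c=\frac{\ln2}{D}.
\]
These constants depend only on \eqref{eq:plant} and $M$.

\paragraph{The controller $\Sigma_h$.}
Time is divided into periods. A period consists of $m$ rounds, and a round consists of $D$ windows of length $h$, numbered $0,\dots,T+L+1$. If $\alpha h<c$, choose $m$ so that
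\begin{equation}\label{eq:m}
2^{-m}\|e^{\bar AmDh}\|\le\tfrac12 ,
\end{equation}
where $Z/W$ carries the norm $d$. This is possible because $\alpha Dh<\ln2$. If $\alpha h\ge c$, take $m=1$. Periods begin at the multiples of $mDh$, and the controller is idle until the first period that begins at or after $t_0$.

During a period that begins at $t_*$, put $\bar z(t)=e^{-A(t-t_*)}z(t)$. This vector is constant when $u=0$. The subspaces $R_i$ and $N_j$ are invariant under $e^{At}$ for all real $t$, so Lemma~\ref{lem:ops} applies to $\bar z$ as well.

Within a round, the agents store labelled \emph{records}. In addition, for each term $p$, each $w\in\{1,\dots,T\}$ and each $a\in\{0,\dots,\ell_p\}$, agent $i_a$ of the route of $p$ holds a number $\theta_{p,w,a}$, initially zero. The round proceeds as follows.

\begin{enumerate}
\item In window $0$ all inputs are zero. Each agent $j$ creates a \emph{reading record} containing $Q_j\bar z$, where the rows of $Q_j$ span the row vectors that vanish on $N_j$.

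\item In each window $w'=1,\dots,T+L$, the agents do three things.
\begin{itemize}
\item[a)] At every sampling instant, each agent broadcasts all records that it held at the start of the window. It keeps the records of every packet that arrives in the window in which it was sent, and ignores other packets. If $w'\le T$ and agent $i$ keeps a packet from $j$, it creates the \emph{link record} $(j,i,w')$.
\item[b)] For each $(p,w,a)$ with $a\ge1$, agent $i_{a-1}$ passes the current value of $\theta_{p,w,a-1}$ to $j_a$. If $j_a\ne i_{a-1}$, it uses Lemma~\ref{lem:ops}~iii) in a subinterval reserved for $(p,w,a)$. Agent $j_a$ stores the number in a \emph{value record} labelled $(p,w,a,w')$.
\item[c)] At the end of the window, agent $i_a$ recomputes $\theta_{p,w,a}$. The value is zero unless its link records with index $w$ contain a path to $i_a$ from every other agent of $J^a$. If they do and $a=0$, the value is $f_p\bar z$ when the agent holds the readings of all agents of $J^0$, and zero otherwise. If they do and $a\ge1$, the value is taken from the record $(p,w,a,w'')$ with the largest $w''$ that the agent holds, and is zero if there is none.
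\end{itemize}

\item In the last window, each agent $i$ adds to $\bar z$ the vector
\begin{equation}\label{eq:act}
-\frac1T\sum_{w=1}^T\ \sum_{p:\ i_{\ell_p}=i}\theta_{p,w,\ell_p}\,r_p\ \in R_i .
\end{equation}
All records and all numbers $\theta_{p,w,a}$ are then erased.
\end{enumerate}

Step 2c) is well defined: $f_p$ vanishes on $\bigcap_{j\in J^0}N_j$, so it is a combination of the rows of the $Q_j$, $j\in J^0$. The signals of Step 2b) leave $\bar z$ unchanged at the end of each subinterval. The inputs in a window are determined before it starts, so the loop is well posed. The controller $\Sigma_h$ is linear and periodic with finite memory, and the number of records in a packet is bounded independently of $h$.

Since $f_p$ vanishes on $W$, we have $|f_p\bar z|\le|f_p|\,d(\bar z)$. By induction, each $\theta_{p,w,a}$ equals $0$ or $f_p\bar z$, where $\bar z$ is the value at the start of the round. Thus a round multiplies $d(\bar z)$ by at most $\rho$, and every input is a combination of finitely many fixed waveforms with coefficients of order $d(\bar z)$. Hence there is $g_h\ge1$ such that, under every process,
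\begin{equation}\label{eq:gain}
|u(t)|+d(z(t))\le g_h\,d(z(t_*))\qquad\text{for } t_*\le t\le t_*+mDh .
\end{equation}

\paragraph{The controller $\Sigma_\infty$.}
A period of $\Sigma_h$ can be run from any sampling instant. Let $h_\nu=\nu t_s$. From the first sampling instant at or after $t_0$, the controller $\Sigma_\infty$ runs $k_1$ periods of $\Sigma_{h_1}$, then $k_2$ periods of $\Sigma_{h_2}$, and so on. The integers $k_\nu$ are chosen so that $2^{-k_\nu}g_{h_{\nu+1}}\le\frac12$. This controller is linear and depends on neither $\Pc$ nor $h$.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:plant} with an invariant subspace $M$.
\begin{itemize}
\item[i)] Some controller, possibly nonlinear and possibly designed with full knowledge of $\Pc$, solves the regulation problem under $\Pc$ if and only if $\Pc$ satisfies Assumption~\ref{as:comm}.
\item[ii)] If Assumption~\ref{as:spec} holds, then $\Sigma_\infty$ solves the problem under every process that satisfies Assumption~\ref{as:comm}.
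\item[iii)] If Assumption~\ref{as:spec} holds, then for each $h$ there are $C,\gamma>0$ such that, under every process that satisfies Assumption~\ref{as:comm} with window length $h$, the controller $\Sigma_h$ gives
\begin{equation}\label{eq:exp}
\dist(z(t),M)+|u(t)|\le Ce^{-\gamma(t-t_0)}\dist(z(t_0),M),\qquad t\ge t_0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:unstable}
Let $\alpha\ge0$ be arbitrary, and let $\Pc$ satisfy Assumption~\ref{as:comm} with window length $h$. Then $\Sigma_h$ achieves \eqref{eq:exp} in each of the following cases:
\begin{itemize}
\item[i)] $\alpha h<c$;
\item[ii)] all graphs $G[a,b)$ with $b-a\ge h$ have the same type.
\end{itemize}
In case ii), $\Sigma_\infty$ also solves the problem.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:unstable}]
Let $P_+$ be the projection along $Z_-$ onto the complementary invariant subspace of $A$. It is a polynomial in $A$, so it preserves $M$ and every $N_j$.

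\emph{Necessity.} Suppose that a controller satisfies (P1) and that Assumption~\ref{as:comm} fails. Then there are arbitrarily long intervals with inadmissible graphs. There are finitely many graphs, so we may assume that all these intervals have the same graph $G$. Let $U$ be a closed set that violates \eqref{eq:adm}, and put $R=\sum_{i\notin U}R_i$. Choose $z_0$ in the left side of \eqref{eq:adm} with $z_0\notin W+R$, and replace it by $P_+z_0$. Then still $z_0\notin W+R$, and for each $k\in U$ there is $z_k\in M$ with
\begin{equation}\label{eq:mimic}
z_0-z_k\in\bigcap_{j\in J_k(G)}N_j .
\end{equation}

Let $[t_0,t_1)$ be one of the intervals, and let $z(t_0)=z_0$. We claim that $u_k=0$ on this interval for all $k\in U$. Feed the agents of $U$ with the free outputs $C_je^{A(t-t_0)}z_0$, and let them exchange packets according to $\Pc$. The input produced by $k$ depends only on the outputs fed to $J_k(G)$. By \eqref{eq:mimic}, these equal the free outputs from $z_k$. By (P1), the latter are the closed-loop outputs from $z_k$, and $k$ responds to them with zero input. The free motion from $z_0$ therefore solves the loop formed by $U$ alone.

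In the actual closed loop, no packet enters $U$ and no outside input affects the outputs of $U$. So the actual inputs and outputs of $U$ solve that same loop, and uniqueness proves the claim.

It follows that $z(t_0+\tau)\in e^{A\tau}z_0+R$, and hence
\[
\dist(z(t_0+\tau),M)\ge\dist(e^{A\tau}z_0,W+R),\qquad 0\le\tau<t_1-t_0 .
\]
The right side does not depend on the interval. It does not tend to zero, because $z_0$ is nonzero in $Z/(W+R)$ and the map induced on that space has no stable eigenvalue. The intervals are arbitrarily long, so (P2) fails.

\emph{One round.} Now let Assumption~\ref{as:comm} hold with window length $h$, and consider a round of $\Sigma_h$. Let $G_w$ be the graph of window $w$. Call $w\in\{1,\dots,T\}$ \emph{late} if fewer than $L$ of the windows $w+1,\dots,T+L$ have the same type as $G_w$. For each type, only the last $L$ windows of that type can be late. Hence
\begin{equation}\label{eq:late}
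\text{at most $\beta L$ windows are late.}
\end{equation}
Recall that $\theta_{p,w,a}\in\{0,f_p\bar z\}$. We show that, at the start of Step 3,
\begin{equation}\label{eq:correct}
\theta_{p,w,\ell_p}=\chi_p(G_w)\,f_p\bar z\qquad\text{for every $p$ and every $w$ that is not late.}
\end{equation}

Suppose first that the route of $p$ is not open in $G_w$. Link records are truthful, so for some $a$ the test in Step 2c) always fails. Then $\theta_{p,w,a}$ is always zero, and so are the numbers that follow it on the route.

Suppose next that the route is open in $G_w$. Call a window \emph{similar} if its graph has the type of $G_w$. If $j\in J_i(G_w)$, a record held by $j$ reaches $i$ within $n-1$ further similar windows. Indeed, as long as $i$ lacks the record, the graph of each similar window contains a path from $j$ to $i$. Some edge of this path leaves the set of holders, so that set grows.

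The link records needed by $i_a$ are created at the end of window $w$ by agents of $J_{i_a}(G_w)$. The readings needed by $i_0$ are held by agents of $J_{i_0}(G_w)$. Therefore, from the end of the $(n-1)$-th similar window after $w$, all tests along the route succeed and $\theta_{p,w,0}=f_p\bar z$.

Assume now that, from the end of some window $w_1$ on, all tests succeed and $\theta_{p,w,a-1}=f_p\bar z$. Every record $(p,w,a,w')$ with $w'>w_1$ then contains $f_p\bar z$. The first of them is created by $j_a\in J_{i_a}(G_w)$ in window $w_1+1$, so it reaches $i_a$ within $n$ similar windows after $w_1$. From then on, $\theta_{p,w,a}=f_p\bar z$. By induction on $a$, a total of $n(\ell_p+1)\le L$ similar windows suffices. This proves \eqref{eq:correct}.

By \eqref{eq:act}, the round replaces $\bar z$ by
\[
\bar z^+=\frac1T\sum_{w=1}^T\Big(\bar z-\sum_p\theta_{p,w,\ell_p}\,r_p\Big).
\]
Each $G_w$ is admissible. By \eqref{eq:identity} and \eqref{eq:correct}, the summand of a window that is not late lies in $W$. The summand of a late window is within $\rho\,d(\bar z)$ of $W$. Thus \eqref{eq:late} gives
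\begin{equation}\label{eq:contract}
d(\bar z^+)\le\frac{\beta L\rho}{T}\,d(\bar z)\le\frac12\,d(\bar z).
\end{equation}
If all windows have the same type, none is late and $d(\bar z^+)=0$.

\emph{Convergence of $\Sigma_h$.} If $\alpha h<c$, then \eqref{eq:m} and \eqref{eq:contract} give
\begin{equation}\label{eq:period}
d(z(t_*+mDh))\le\tfrac12\,d(z(t_*)).
\end{equation}
In case ii) of Theorem~\ref{th:unstable}, the left side is zero. By \eqref{eq:gain}, $|u|$ and $d(z)$ decay exponentially in both cases, uniformly in $t_0$ and in the process, and (P1) holds. Since $P_+W\subseteq M$,
\begin{equation}\label{eq:split}
\dist(z,M)\le\|P_+\|\,d(z)+|(I-P_+)z| .
\end{equation}
The vector $(I-P_+)z$ is the state of an exponentially stable system driven by $u$. This yields \eqref{eq:exp} with $|z(t_0)|$ in place of $\dist(z(t_0),M)$. By linearity and (P1), we may first subtract from $z(t_0)$ its nearest point in $M$, which gives \eqref{eq:exp}. The claims about $\Sigma_h$ are proved, since $\alpha h<c$ for every $h$ when $\alpha=0$.

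\emph{Convergence of $\Sigma_\infty$.} Let $d_\nu$ be the value of $d(z)$ at the start of the stage that uses $\Sigma_{h_\nu}$, and let $h=h_{\nu_0}$. By \eqref{eq:gain}, (P1) holds and $d_{\nu_0}$ is at most a constant times $d(z(t_0))$, with a constant independent of $t_0$. For $\nu\ge\nu_0$, inequality \eqref{eq:period} holds in every period of stage $\nu$, both when $\alpha=0$ and in case ii) of Theorem~\ref{th:unstable}. Thus $|u|+d(z)\le g_{h_\nu}d_\nu$ during that stage, and
\[
g_{h_{\nu+1}}d_{\nu+1}\le g_{h_{\nu+1}}2^{-k_\nu}d_\nu\le\tfrac12\,g_{h_\nu}d_\nu .
\]
The durations of the stages do not depend on $t_0$. Hence $|u|+d(z)\to0$ uniformly in $t_0$, and \eqref{eq:split} gives (P2).

\emph{Sufficiency in Theorem~\ref{th:main}~i).} If $\Pc$ is known in advance, modify $\Sigma_h$ as follows. In each round, replace the average in \eqref{eq:act} by the summand of the first window that is not late. Such a window exists because $T>\beta L$. Then $d(\bar z^+)=0$ for any $\alpha$, and \eqref{eq:exp} follows as above.
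\end{proof}

\begin{remark}
Apply Theorem~\ref{th:main}~i) to the process that delivers, without delay, all packets along the edges of a fixed graph $G$ and no others. It shows that $G$ is admissible exactly when the problem is solvable over $G$ with perfect links. The theorem is therefore a transfer principle. Under Assumption~\ref{as:spec}, if the problem can be solved on each graph of a family, by a different nonlinear controller for each, then one linear controller solves it under arbitrary switching within the family, with arbitrary bounded delays and blackouts.
\end{remark}

\begin{remark}
The theorems settle existence. The family in Lemma~\ref{lem:identity} can be very large and $c$ very small, so $\Sigma_h$ is not proposed as an efficient design. The controller $\Sigma_\infty$ has unbounded memory length, and no exponential rate is claimed for it.
\end{remark}

\section{Limits Imposed by the Communication Process}

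We first show that Assumption~\ref{as:spec} cannot be removed from parts ii) and iii) of Theorem~\ref{th:main}. The example also shows that the tolerable growth rate in Theorem~\ref{th:unstable}~i) has the correct order in $h$. The argument adapts to a feedback loop the bound $1/3$ on the contraction rate of two-agent consensus \cite{FNS}.

\begin{theorem}\label{th:spec}
Let $A$ be any square matrix whose eigenvalues have largest real part $\alpha>0$. Consider three agents with
\[
\dot z=Az+u_1+u_2,\qquad y_1=y_2=0,\qquad y_3=z,\qquad M=\{0\}.
\]
If $\alpha h\ge\ln3$, no single controller, linear or not, solves the problem under all processes that satisfy Assumption~\ref{as:comm} with window length $h$.
\end{theorem}

\begin{proof}
Every graph that contains an edge $(3,i)$ is admissible. Indeed, a closed set either contains $3$, and $N_3=\{0\}$, or omits $i$, and $R_i=Z$. Consider the processes whose only deliveries are instantaneous ones from agent $3$ at the multiples of $h$. Label each such time $1$, $2$ or $b$, according as the packet reaches agent $1$, agent $2$ or both. All these processes satisfy Assumption~\ref{as:comm} with window length $h$. Suppose that a controller satisfies (P1) under all of them.

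Take $\varphi A=\lambda\varphi$ with $\operatorname{Re}\lambda=\alpha$, and $z_0$ with $\varphi z_0\ne0$. Fix $K\ge1$, a starting time $t_0$ that is a multiple of $h$, and $z(t_0)=z_0$. A word $\sigma$ of length at most $K$ describes the deliveries at $t_0,t_0+h,\dots$. Define
\[
a_i(\sigma)=\int_0^{Kh}e^{-\lambda\tau}\varphi u_i(t_0+\tau)\,d\tau ,
\]
where $a_1$ is evaluated under the process $\sigma22\cdots$ and $a_2$ under $\sigma11\cdots$. Put $\zeta(\sigma)=\varphi z_0+a_1(\sigma)+a_2(\sigma)$.

The inputs of agents $1$ and $2$ are determined by the packets they receive, and the packet delivered next after $\sigma$ is determined by $\sigma$. For words shorter than $K$, this gives
\[
a_1(\sigma2)=a_1(\sigma),\quad a_1(\sigma1)=a_1(\sigma b),\quad a_2(\sigma1)=a_2(\sigma),\quad a_2(\sigma2)=a_2(\sigma b).
\]
Therefore $\zeta(\sigma)=\zeta(\sigma1)+\zeta(\sigma2)-\zeta(\sigma b)$. An agent that receives nothing acts as it would for $z_0=0$, so its input is zero by (P1). Thus $\zeta=\varphi z_0$ for the empty word, and some word $\sigma$ of length $K$ has $|\zeta(\sigma)|\ge3^{-K}|\varphi z_0|$. Under this word,
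\[
|\varphi z(t_0+Kh)|=e^{\alpha Kh}|\zeta(\sigma)|\ge(e^{\alpha h}/3)^K|\varphi z_0|\ge|\varphi z_0| .
\]
Choose such a word for each $K$, with $t_0=hK(K-1)/2$, and concatenate them. Property (P2) fails under the resulting process.
\end{proof}

The algorithm of \cite{AT} needs no bound on the blackouts. For coupled agents, linear periodic controllers with finite memory cannot always do without one, even when $A=0$.

\begin{theorem}\label{th:mem}
Consider six agents with $z=(z_1,z_2)\in\mathbb{R}^2$, $M=\{0\}$, and
\[
\dot z=\binom12u_3+\binom21u_4+\binom01u_5+\binom10u_6,\qquad y_1=z_1,\qquad y_2=z_2,
\]
all other outputs being zero. No linear periodic controller with finite memory solves the problem under all processes that satisfy Assumption~\ref{as:comm}.
\end{theorem}

\begin{proof}
We first check that the graphs
\[
G_a=\{(1,3),(2,5)\},\qquad G_b=\{(2,4),(1,6)\},\qquad G_c=\{(1,3),(2,4)\}
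\]
are admissible. Agents $3$ and $4$ have physical edges to both $1$ and $2$. In $G_a$, a closed set that contains $2$ also contains $3$ and $1$, and $N_1\cap N_2=\{0\}$. One that contains $1$ but not $2$ omits $5$, and $N_1=R_5$. One that contains neither omits $3$ and $5$, and $R_3+R_5=Z$. The graph $G_b$ is symmetric to $G_a$. In $G_c$, a closed set either contains both $1$ and $2$, or omits both $3$ and $4$, and $R_3+R_4=Z$.

Suppose that such a controller exists, with memory $\mu$. Let $H>\mu$ be a multiple of its period. Take $t_0=0$, divide time into blocks of length $2H$, and deliver packets only at the midpoints of the blocks, without delay, along edges of $G_a\cup G_b$.

By linearity, each of the agents $3,\dots,6$ is idle unless it received a packet during the last $\mu$ time units. So $z$ is constant in the first half of each block. By linearity and periodicity, a delivery along $(j,i)$ adds $-k_{ji}z_jB_i$ to the state by the end of the block, with a constant $k_{ji}$.

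If every block has graph $G_a$, then each block multiplies $z_1$ by $1-k_{13}$. Hence $|1-k_{13}|<1$. Likewise, $G_b$ gives $|1-k_{24}|<1$.

Now let $K$ blocks with only the edge $(1,3)$ alternate with $K$ blocks with only the edge $(2,4)$. Every sufficiently long interval has graph $G_c$, so Assumption~\ref{as:comm} holds. The matrices $B_3C_1$ and $B_4C_2$ are idempotent. Therefore the transition matrix of one cycle satisfies
\[
(I-k_{24}B_4C_2)^K(I-k_{13}B_3C_1)^K\ \longrightarrow\ (I-B_4C_2)(I-B_3C_1)=\begin{bmatrix}4&-2\\0&0\end{bmatrix}
\]
as $K\to\infty$. For large $K$ it has spectral radius greater than one, which contradicts (P2).
\end{proof}

\section{Examples}

We evaluate condition \eqref{eq:adm} in four cases. In the first two we use \eqref{eq:embed} and assume that $S$ has no eigenvalue with negative real part. Then $Z_-$ consists of the states with $\upsilon=0$, all $\xi_i=0$, and $x$ in the stable subspace of $A^0$.

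\paragraph{Decoupled agents.}
Let $\dot x_i=A_i^0x_i+b_i\bar u_i+E_i\upsilon$, with $(A_i^0,b_i)$ stabilizable and $\bar y_i$ depending only on $x_i$ and $\upsilon$. There are no physical edges. Suppose that, for each $k$, the outputs $\bar y_j$, $j\in J_k(G)$, make $\upsilon$ and the $x_j$, $j\in J_k(G)$, jointly detectable. Then every $z\in V_{J_k(G)}$ has $\xi_k=\upsilon$, and $x_k-\Pi_k\upsilon$ lies in the stable subspace of $A_k^0$, where $\Pi_k$ is the $k$-th block of $\Pi$. By stabilizability, a state with this property for all $k\in U$ lies in $W+\sum_{i\notin U}R_i$. So $G$ is admissible.

This covers Assumptions 1 and 4 of \cite{AT}, after each agent subtracts its own feedthrough term from its output. Under Assumption 3 of \cite{AT}, all sufficiently long intervals have the same graph. Theorem~\ref{th:unstable}~ii) thus gives regulation without knowledge of the blackout bound. It needs no agent that detects $\upsilon$ by itself, and it allows $S$ to be exponentially unstable.

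\paragraph{Coupled agents on jointly strongly connected networks.}
If $G$ is strongly connected, the closed sets are $\emptyset$ and $\N$. The first gives stabilizability of $(A^0,[B_1^0\ \cdots\ B_n^0])$. The second gives detectability of $(x,\upsilon)$ from all the $\bar y_i$ together. All strongly connected graphs have the same type. By Theorem~\ref{th:unstable}~ii), these standard centralized conditions and the regulator equations suffice for arbitrary couplings and arbitrary unstable modes, provided every window of some fixed length has a strongly connected graph.

\paragraph{Stabilization.}
Let $M=\{0\}$, and let the eigenvalues of $A$ in the closed right half plane be simple. Condition \eqref{eq:adm} then says that a mode of this kind which no agent of a closed set observes must be controllable from outside that set. Equivalently, for each such mode, some agent that observes it has a path, possibly of length zero, to some agent that controls it, along edges of $G$ and physical edges. To see the equivalence, take for $U$ the set of agents with such a path to an agent that controls the mode.

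An undamped mechanical network with distinct natural frequencies is an instance. It can be stabilized uniformly, without knowledge of the process, exactly when every mode has such a path in every window of some fixed length. The sensor, the actuator and the path may all change from one window to the next.

\paragraph{Leaderless synchronization.}
Consider identical decoupled agents that are stabilizable, detectable and not asymptotically stable, and let $M$ be the diagonal. Then $V_J$ consists of the states in which the agents of $J$ agree modulo stable modes. The right side of \eqref{eq:adm} consists of those in which the agents of $U$ agree in the same sense. If $G$ has a root, it belongs to every $J_k(G)$, and \eqref{eq:adm} holds. Otherwise there are two disjoint nonempty closed sets, and their union violates \eqref{eq:adm}. We recover the spanning tree condition of \cite{Moreau,SS}.

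\section{Conclusion}

We characterized the communication processes under which coupled linear agents can reach an invariant subspace, uniformly in the initial time, with inputs that vanish on that subspace. When the error dynamics have no exponentially unstable mode, the agents lose nothing in solvability by not knowing the process, and linear controllers suffice. With exponentially unstable modes this fails in general. We have not determined the largest tolerable growth rate for a given plant and window length. Nor have we decided whether a finite-dimensional controller with infinite memory can converge exponentially for all window lengths under Assumption~\ref{as:spec}.

\appendix

\section{Proof of Lemma~\ref{lem:ops}}

Items i) and ii) follow from the observability and reachability Gramians on $\Delta$.

For iii), let $\pi(s)=\det(sI-A)$ and $\Lambda(s)=\operatorname{adj}(sI-A)$. Since $(i,j)$ is a physical edge, there is a vector $b$ with $C_j\Lambda(s)B_ib\not\equiv0$. Let $\psi\ne0$ be smooth with compact support in the interior of $\Delta$, and put $u^{ij}=b\,\pi(d/dt)\psi$. Because $(sI-A)\Lambda(s)=\pi(s)I$, the forced state response is $\Lambda(d/dt)B_ib\,\psi$. It vanishes near both ends of $\Delta$.

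The forced output $y^*=C_j\Lambda(d/dt)B_ib\,\psi$ is nonzero, because its Laplace transform is a nonzero polynomial vector times a nonzero entire function. It vanishes on a subinterval, so it is not analytic. Hence it does not belong to the finite-dimensional space of free outputs $C_je^{At}z$. Let $y^\perp\ne0$ be its component orthogonal to that space in $L^2(\Delta)$. The functional $y_j\mapsto\langle y^\perp,y_j\rangle/\|y^\perp\|^2$ has the required property. \qed

\section{Proof of Lemma~\ref{lem:identity}}

Let $\mathcal{T}$ be the set of matrix-valued functions $G\mapsto\sum_p\chi_p(G)r_pf_p$ given by finite families of terms. It is a vector space, and its elements vanish on $W$.

We first show that $\mathcal{T}$ is closed under products. For terms $p$ and $q$,
\[
(\chi_qr_qf_q)(\chi_pr_pf_p)=\chi_p\chi_q\,\big((f_qr_p)\,r_q\big)f_p .
\]
Suppose that $f_qr_p\ne0$. Let $i$ be the last agent of the route of $p$, and $J$ the first set of the route of $q$. Since $f_q$ vanishes on $\bigcap_{j\in J}N_j$ and $r_p\in R_i$, we have $R_i\not\subseteq N_j$ for some $j\in J$. So $j=i$ or $(i,j)$ is a physical edge. The route of $p$ followed by that of $q$ is therefore a route. It is open exactly when both routes are open, so the product is again a term.

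Fix an admissible graph $H$. Let $\mathcal{C}_1,\dots,\mathcal{C}_\kappa$ be the strongly connected components of the union of $H$ and the physical edges. Order them so that each $U_s=\mathcal{C}_1\cup\dots\cup\mathcal{C}_s$ is closed, and let $U_0=\emptyset$. Define
\[
X_s=\bigcap_{k\in U_s}V_{J_k(H)},\qquad Y_s=\bigcap_{k\in\mathcal{C}_s}V_{J_k(H)} .
\]
Then $X_0=Z$ and $X_s=X_{s-1}\cap Y_s$. By \eqref{eq:adm} and its reverse, $X_s=W+\sum_{i\notin U_s}R_i$. Hence $X_\kappa=W$ and
\[
X_{s-1}=X_s+\sum_{i\in\mathcal{C}_s}R_i .
\]
Choose a subspace $E_s\subseteq\sum_{i\in\mathcal{C}_s}R_i$ with $X_{s-1}=X_s\oplus E_s$. Then $E_s\cap Y_s=E_s\cap X_s=\{0\}$, so there is a projection $K_s$ of $Z$ onto $E_s$ that vanishes on $Y_s$. It satisfies $(I-K_s)X_{s-1}\subseteq X_s$. Consequently,
\begin{equation}\label{eq:cascade}
(I-K_\kappa)\cdots(I-K_1)Z\subseteq W .
\end{equation}

The annihilator of $Y_s$ is the sum of the annihilators of the $V_{J_k(H)}$, $k\in\mathcal{C}_s$. So $K_s$ is a finite sum of products $rf$, where $r\in R_i$, $f$ vanishes on $V_{J_k(H)}$, and $i,k\in\mathcal{C}_s$. For each product, take a path $k=i_0,\dots,i_\ell=i$ along edges of $H$ and physical edges. Put $J^a=J_{i_a}(H)$. Let $j_a=i_{a-1}$ if $(i_{a-1},i_a)$ is an edge of $H$, and $j_a=i_a$ otherwise. This defines a route that is open in $H$. Thus there is $K_{H,s}\in\mathcal{T}$ with $K_{H,s}(H)=K_s$.

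Finally, form the product
\[
\prod_{H\text{ admissible}}\big(I-K_{H,\kappa(H)}(G)\big)\cdots\big(I-K_{H,1}(G)\big),
\]
with the graphs $H$ in any fixed order. It equals $I-K(G)$ for some $K\in\mathcal{T}$. Every factor fixes $W$ pointwise. If $G$ is admissible, the block with $H=G$ maps $Z$ into $W$ by \eqref{eq:cascade}, and so does the whole product. This is \eqref{eq:identity}. \qed

\end{document}
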